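# An Upper Bound for the Unbounded Knapsack Problem within a Fraction of One Item

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poirriez, Yanev and Andonov gave linear-time upper bounds for the Unbounded Knapsack Problem (UKP). These bounds can exceed the optimum by almost the largest item profit $p_{\max}$. For every instance with integer data and every $0<\varepsilon\le 1/2$, we compute a bound that is never weaker, together with a feasible solution whose value is within $\varepsilon p_{\max}$ of it. The algorithm is deterministic and uses $O(n\log(1/\varepsilon)+\varepsilon^{-2}\log^5(1/\varepsilon))$ arithmetic operations, floors included, whatever the capacity and the coefficients. Known approximation schemes guarantee only an error of $\varepsilon$ times the whole optimum. We also prove that, unless P = NP, no polynomial-time bound is always within a fixed fraction, less than one, of the profit of the item with the best ratio.

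*Key words:* Integer programming, Unbounded knapsack, Upper bounds, Additive approximation, Dynamic programming

## 1 Introduction

An instance of the unbounded knapsack problem (UKP) consists of a capacity $c$ and $n$ items, each available in unlimited supply. Item $i$ has profit $p_i$ and weight $w_i$, and all data are positive integers. The optimal value is

$$f(w,p,c)=\max\{px:\ wx\le c,\ x\in\mathbb Z_+^n\}. \tag{1}$$

We write $f$ when the instance is clear, and $p_{\max},w_{\max}$ for the largest profit and weight.

Exact solvers use upper bounds on $f$ to discard items and states. Poirriez, Yanev and Andonov [15] introduced two linear-time bounds, $U_{\tau^*}$ and $U_b^*$, and proved that they dominate the earlier bounds on a class called SAW-UKP. Even in that class, their error can be $(1-o(1))p_{\max}$ (Example 1). This is the worst-case error of the continuous relaxation itself.

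Approximation schemes also give upper bounds, but their error is a fraction of $f$. When the knapsack holds many copies, the first improvement on the continuous relaxation already needs a very small relative error. To guarantee an error of $\varepsilon p_{\max}$, the scheme of Jansen and Kraft [9] needs about $(f/(\varepsilon p_{\max}))^2$ operations, which can be exponential in the length of the input. The difficulty is that the error made in rounding a profit is paid again for every copy of the item.

In this paper we remove the dependence on the number of copies. The new bound $U_\varepsilon$ has error at most

$$\varepsilon\min\{p_{\max},\ q_b^*w_{\max}\},$$

where $q_b^*$ is the slope that defines $U_b^*$. For fixed $\varepsilon$ it takes $O(n)$ arithmetic operations, as the bounds of [15] do. We know of no earlier algorithm for UKP that respects the capacity and reaches the error $\varepsilon p_{\max}$ in time polynomial in $1/\varepsilon$ and the input length.

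Section 2 recalls the known results. Section 3 states the new bound and reduces its computation to instances in a normal form. Section 4 gives the algorithm for those instances. Section 5 compares running times and shows a limit to further improvement. Section 6 concludes.

## 2 A summary of known bounds and algorithms

(1) *Dominance.* The *best item* $b$ is the lightest item of maximum ratio $p_i/w_i$. An item $i\ne j$ is *multiply dominated* by $j$ if $p_i\le\lfloor w_i/w_j\rfloor p_j$, in which case it can be deleted [14]. Throughout, the items multiply dominated by $b$ have been deleted, which takes linear time. We assume that at least two items remain, since otherwise the problem is trivial.

(2) *Bounds.* Following [15], for an item $j$ that multiply dominates no other item, put

$$q_j^*=\max_{i\ne j}\frac{p_i-p_j\lfloor w_i/w_j\rfloor}{w_i-w_j\lfloor w_i/w_j\rfloor},$$

where a zero denominator gives $+\infty$. We have $0<q_b^*\le p_b/w_b$.

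- The bound $U_b^*=q_b^*c+(p_b-q_b^*w_b)\lfloor c/w_b\rfloor$ is at most the continuous bound $cp_b/w_b$ [15, Theorem 2].
- Let item 1 be the lightest item with $p_1>w_1$, after scaling the profits if necessary. Put $\tau^*=\min\{1,q_1^*\}$ and
$$U_{\tau^*}=\tau^*c+\left\lfloor \frac c{w_1}\right\rfloor\max_{i:\,w_i\ge w_1}\frac{p_i-\tau^*w_i}{\lfloor w_i/w_1\rfloor}.$$
Then $f\le U_{\tau^*}\le U_v$, where $U_v$ is the same expression with $1$ in place of $\tau^*$ [15, Theorem 1].
- SAW-UKP is the class $q_1^*\le1$. For this class, [15, Theorem 3] compares these bounds favourably with the bound $U_3$ of Martello and Toth [14].

We denote by $\bar U$ the smallest of the bounds $U_b^*,U_{\tau^*},U_v,U_3$ that are defined for the instance. It takes $O(n)$ operations.

(3) *Algorithms.* The notation $\tilde O$ hides logarithmic factors. Jansen and Kraft [9] reach relative error $\eta$ for UKP in time $O(n+\eta^{-2}\log^3(1/\eta))$. Chen, Lian, Mao and Zhang [6] reach relative error $\eta$ for the 0/1 problem with the exponent of $(\min,+)$-convolution. Exact algorithms for UKP based on halving the solution run in time $\tilde O(n+\min\{w_{\max},p_{\max}\}^2)$; see [2,10]. The weak scheme of Bringmann and Cassis [4] and the algorithms of Brinkop et al. [5] are allowed to violate the constraints.

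For the 0/1 problem, rounding profits to multiples of $\varepsilon p_{\max}/n$ gives error $\varepsilon p_{\max}$. This does not carry over to UKP, because the usual binary splitting creates items whose profit is of the order of $f$.

(4) *Convolution.* We count arithmetic operations, comparisons and floors at unit cost. Let $T(N)\ge N$ bound the cost of computing all the values $\min_{t'}(A[t']+A'[t-t'])$ for two sequences of length $N$ over $\mathbb Z\cup\{+\infty\}$. Minimizing indices are obtained at the same cost by encoding them in the low-order digits [6, Lemma 2.1]. Cutting the sequences into blocks lets us assume $T(O(N))=O(T(N))$.

The direct method gives $T(N)=O(N^2)$. Alman and Vassilevska Williams [1, Theorem 2] compute the $(\min,+)$-product of two real $m\times m$ matrices by a Las Vegas algorithm in expected time $O(m^{2.998})$. A convolution reduces to $O(\sqrt N)$ such products with $m=\lceil\sqrt N\rceil$ [3]. Thus one may also take $T(N)=O(N^{1.999})$ in expectation.

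## 3 A new upper bound of prescribed accuracy

Put

$$q=q_b^*,\qquad k=\lfloor c/w_b\rfloor,\qquad \Delta=\min\{p_{\max},\,qw_{\max}\}.$$

**Theorem 1** *[$U_\varepsilon$] For every UKP instance and every rational $0<\varepsilon\le1/2$, one can compute a feasible solution $x$ and a number $U_\varepsilon$ such that*

$$px\ \le\ f(w,p,c)\ \le\ U_\varepsilon\ \le\ \min\{\bar U,\ px+\varepsilon\Delta\}. \tag{2}$$

*The number of operations is*

$$O\Big(n\log\tfrac1\varepsilon+T\big(\varepsilon^{-1}\log^2\tfrac1\varepsilon\big)\log\tfrac1\varepsilon\Big).$$

*With direct convolution, the algorithm is deterministic and uses $O(n\log(1/\varepsilon)+\varepsilon^{-2}\log^5(1/\varepsilon))$ operations.*

The comparison with $\bar U$ comes from taking a minimum. The substance of the theorem is the error $\varepsilon\Delta$ at a cost independent of $c$.

The bound $U_b^*$ rests on the valid inequality $\sum_i\lfloor w_i/w_b\rfloor x_i\le k$. When $q$ is small, every good solution satisfies it with equality, and part of the objective becomes constant.

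**Lemma 1** *Let $\gamma=\max\{0,p_b-2qw_b\}$ and $p_i'=p_i-\gamma\lfloor w_i/w_b\rfloor$. Then $0<p_i'\le2\Delta$ for all $i$. Every feasible $x$ with $p'x\ge kp_b'$ satisfies $px=p'x+\gamma k$, and*

$$f(w,p,c)=f(w,p',c)+\gamma k.$$

**Proof:** If $\gamma=0$, then $p_i'=p_i\le w_ip_b/w_b\le2qw_i$, and all the claims follow.

Let $\gamma>0$ and put $\nu_i=\lfloor w_i/w_b\rfloor$. Then $p_b'=2qw_b$. Since $p_i>\nu_ip_b$ for $i\ne b$, all the $p_i'$ are positive. The definition of $q$ gives

$$p_i'\le 2qw_b\nu_i+q(w_i-\nu_iw_b)=q(w_i+\nu_iw_b)\le2qw_i.$$

Also $p_i'\le p_i$, so $p_i'\le2\Delta$.

Every feasible $x$ has $\nu x\le k$, and hence $px\le p'x+\gamma k$. If $\nu x\le k-1$, then

$$p'x\le q\big(c+(k-1)w_b\big)<2qkw_b=kp_b'.$$

So $p'x\ge kp_b'$ forces $\nu x=k$ and $px=p'x+\gamma k$. This applies to an optimal solution for $p'$, which proves the identity. ∎

From now on, $M=2^\ell\ge64$ is a power of two and $\delta=1/M$.

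**Definition 1** *An instance with rational data is **normal** if*

$$\delta\le p_i\le1,\qquad p_i\le w_i\le2\quad\text{for all } i,\qquad w_b=p_b,$$

*and its weights are given as integer multiples of a common unit. Its optimal value at capacity $c$ is written $g(c)$.*

Filling the knapsack with item $b$ shows that

$$c-1<g(c)\le c\qquad(c\ge0). \tag{3}$$

**Theorem 2** *For a normal instance and any capacity $c$, a feasible solution of profit at least $g(c)-8\delta$ can be computed in $O(n\ell+\ell\,T(M\ell^2))$ operations.*

Theorem 2 is proved in Section 4.

**Proof of Theorem 1:** Let $M$ be the least power of two that is at least $\max\{64,20/\varepsilon\}$. Take the profits $p'$ of Lemma 1 and divide them by $p'_{\max}$.

Replace each item of profit less than $\delta$ by a compound item, made of the fewest copies whose total profit is at least $\delta$. A compound item has profit less than $2\delta$. The optimum falls by less than $2\delta$. Indeed, the weight that a solution spends on the replaced items can be refilled with the compound item of best ratio, losing less than the profit of one such item.

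Next scale the weights and the capacity so that the best ratio is 1. In the resulting instance, an item with $w_i-p_i\ge p_b$ is multiply dominated by the best item $b$. After deleting these items, the instance is normal.

Theorem 2 now gives a feasible solution $x$ of the original instance with

$$p'x\ge f(w,p',c)-10\delta p'_{\max}\ge f(w,p',c)-\varepsilon\Delta.$$

If $p'x<kp_b'$, replace $x$ by $k$ copies of the original best item. Lemma 1 then gives $px\ge f(w,p,c)-\varepsilon\Delta$. Set $U_\varepsilon=\min\{\bar U,px+\varepsilon\Delta\}$. The reductions take $O(n)$ operations. ∎

### 3.1 Relations with the earlier bounds

(1) On every instance, $U_\varepsilon\le\bar U$. The inequality is strict whenever $\bar U-f>\varepsilon\Delta$.

(2) If $\varepsilon\Delta<1$, then $x$ is optimal and $\lfloor U_\varepsilon\rfloor=f$.

(3) The identity $U_b^*=kp_b+q(c\bmod w_b)$ gives $U_b^*-f<qw_b\le\Delta$. The next example shows that this estimate is asymptotically attained. Theorem 1 therefore multiplies the worst-case error $\Delta$ by $\varepsilon$.

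**Example 1 (A SAW-UKP family where the earlier bounds lose almost a whole item)** *For $k\ge3$, let $m=k^2$, $w=(m,m+1,m+2)$, $p_i=w_i+1$ and $c=(k+1)m-1$.*

At most $k$ copies fit in total, and $k$ copies of the third item do fit. Thus $f=k(m+3)$. Here $q=1$, $\Delta=m+2$, and

$$U_{\tau^*}=U_b^*=U_v=c+k\le U_3.$$

Hence $\bar U-f=k^2-2k-1=(1-o(1))\Delta$. For $k=1000$ this error is $997\,999$, while $\lfloor U_{0.01}\rfloor-f\le10\,000$. A relative scheme needs $\eta\approx\varepsilon/k$ to match the guarantee of $U_\varepsilon$.

## 4 Main components of the algorithm

All instances in this section are normal. We write $e_i$ for the $i$-th unit vector and put

$$s=4\ell+12,\qquad Z=M^{11}.$$

Note that $s\le M$. We first show that few distinct items suffice. We then treat capacities up to $2Z+2$, and finally reduce larger capacities to these. The running time depends on $Z$ only through $\log Z$.

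### 4.1 Solutions with few distinct items

The next lemma adapts the pigeonhole argument of Eisenbrand and Shmonin [7]. Sparse approximate representations were studied by Kuhlmann, Oertel and Weismantel [12]. We need a version that controls the profit and never increases the weight.

**Lemma 2** *For every $x\in\mathbb Z_+^n$ there is $y\in\mathbb Z_+^n$ with fewer than $s$ positive coordinates such that $wy\le wx$ and $py\ge px-\delta$.*

**Proof:** Suppose that $x$ has $r\ge s$ positive coordinates. Put $t=\lfloor r/2\rfloor\ge2\ell+6$, and choose two disjoint sets of $t$ items in its support.

The $2^t$ subsets of either set have profits in $[0,t]$. Two of these profits differ by at most $t/(2^t-1)\le2^{-t/2}$. Taking differences gives nonzero vectors $z^1,z^2\in\{-1,0,1\}^n$, with disjoint supports, such that $|pz^j|\le2^{-t/2}<\delta$. Since every $p_i\ge\delta$, each $z^j$ has entries of both signs.

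The pairs $(\lambda_1,\lambda_2)$ with $x+\lambda_1z^1+\lambda_2z^2\ge0$ therefore form a bounded rectangle with integer corners. Intersect it with the set $\lambda_1wz^1+\lambda_2wz^2\le0$. The resulting polygon contains the origin. Choose a vertex at which the profit is largest.

At least one side of the rectangle passes through this vertex. So one coordinate, say $\lambda_1$, is an integer that makes some positive coordinate of $x$ vanish. Round $\lambda_2$ to an adjacent integer in a direction that does not increase the weight. The new vector is nonnegative and integral, has smaller support, and has profit at least $px-2^{-t/2}$.

Repeat until the support has fewer than $s$ elements. Each value of $t$ occurs at most twice, so the total loss is at most $2\sum_{t\ge2\ell+6}2^{-t/2}<\delta$. ∎

### 4.2 Dynamic programming on short windows

As in [2,10], we halve a solution repeatedly and keep a short table at each level. If profits were rounded at the bottom of this recursion, the error would double at every level. We avoid this by entering long runs of a single item directly at each level, with one rounding for the whole run. Lemma 2 will show that few runs are needed.

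**Lemma 3** *Let $0\le C\le2Z$. In $O(n\ell+\ell\,T(M\ell^2))$ operations one can build a table with the following property. For any $c'\in[C,C+2]$, it returns in $O(\ell)$ operations a number $z(c')$ with*

$$g(c')-2\delta\le z(c')\le g(c').$$

*A solution of weight at most $c'$ and profit at least $z(c')$ can be recovered within the construction time.*

**Proof:** Put

$$L=11\ell+2,\qquad L'=L+\ell+1,\qquad \Lambda=s(4L+\ell+6),\qquad h=\delta/\Lambda.$$

Then $2^L\ge C+2$ and $1/h=O(M\ell^2)$. For $0\le j\le L'$, define the window

$$W_j=\{t\in\mathbb Z_+:\ |th-C/2^j|\le4\}.$$

*Construction.* Let $K_i$ be the largest power of two with $K_ip_i\le1$. Then $K_i\le M$ and $K_ip_i>1/2$. The *seeds* of a level $j<L'$ are the nonnegative integer multiples of the vectors $K_ie_i$. The seeds of level $L'$ are $0$ and the vectors $2^ae_i$ with $1\le2^a\le K_i$. The *label* of a seed $y$ is $\lfloor py/h\rfloor$.

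For $t\in W_j$, let $B_j[t]$ be the least weight of a seed of level $j$ with label $t$, or $+\infty$ if there is none. Put $A_{L'}=B_{L'}$. For $j<L'$ and $t\in W_j$, put

$$A_j[t]=\min\Big\{B_j[t],\ \min_{\substack{t_1,t_2\in W_{j+1}\\ t_1+t_2=t}}\big(A_{j+1}[t_1]+A_{j+1}[t_2]\big)\Big\}. \tag{4}$$

Return $z(c')=h\max\{t\in W_0:A_0[t]\le c'\}$. By induction, each finite $A_j[t]$ is the weight of a vector in $\mathbb Z_+^n$ of profit at least $th$. Hence $z(c')\le g(c')$.

*Cost.* At a level $j<L'$, each item has $O(1)$ seeds with labels in $W_j$, because $K_ip_i>1/2$. At level $L'$ it has $O(\ell)$ seeds. Each use of (4) is one convolution of length $O(M\ell^2)$. This gives the stated construction time.

After computing the suffix minima of $A_0$, a query is a binary search. To recover a solution, store the minimizing choice at every entry. Give the selected entry multiplicity one, and pass the multiplicities down level by level.

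*Accuracy.* By Lemma 2 there is a vector $x$ with fewer than $s$ positive coordinates, $wx\le c'$, and profit $P=px\ge g(c')-\delta$. By (3), $|P-C|\le2$.

Split the copies of each item $i$ into *full pieces* of $K_i$ copies, followed by at most one *short piece* of fewer copies. Lay the pieces along $[0,P)$, item after item, giving each a length equal to its profit. All lengths are at most 1.

For $0\le j\le L$, divide $[0,P)$ into $2^j$ equal half-open intervals. Each interval defines a *node* of depth $j$, namely the sum of the pieces whose left ends lie in it. The root is $x$, and each node of depth less than $L$ is the sum of its two children. Moving each end of an interval to the first piece boundary at or after it moves that end to the right by less than 1. So every node $y$ of depth $j$ satisfies

$$|py-P/2^j|<1. \tag{5}$$

Call a node *pure* if it is an integer multiple of some $K_ie_i$, zero included. Mark all short pieces and the first full piece of every item. There are at most $2s$ marked pieces, and a node without a marked piece is pure. Thus each depth has at most $2s$ impure nodes.

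Stop the tree at its pure nodes. This creates at most $4sL$ leaves, each of which is a seed of its level.

Consider an impure node that remains at depth $L$. By (5) its profit is less than 2, so it contains at most three full pieces. These are seeds of level $L'$. Split each of its short pieces into at most $\ell$ such seeds by binary expansion. Every nonzero seed has profit at least $\delta$, so the node is a sum of fewer than $2M=2^{\ell+1}$ seeds. Pad these with zeros, and attach them to the node by a complete binary tree of depth $\ell+1$.

The whole tree now has at most $4sL+6s+s\ell=\Lambda$ nonzero leaves. Give each leaf its label, and each inner node the sum of the labels of its children. A node $y$ with label $t$ then satisfies

$$py-\delta\le th\le py.$$

At a depth $j\le L$, this and (5) give $|th-C/2^j|\le3+\delta$. At a depth $j>L$, we have $0\le th<2$ and $0\le C/2^j\le1$. In both cases $t\in W_j$.

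Induction from the leaves, using (4), gives $A_j[t]\le wy$ at every node. At the root we obtain $z(c')\ge P-\delta\ge g(c')-2\delta$. ∎

### 4.3 Reduction of large capacities

The periodicity property of Gilmore and Gomory [8] fixes copies of $b$, but leaves a capacity that can still hold a pseudo-polynomial number of copies. We allow a small loss and fix copies of at most two items, neither of which need be $b$. The remaining capacity then depends essentially on $M$ alone.

There are two cases. Either some efficient item generates a fine net of residues modulo $w_b$, or all efficient items have weights very close to simple rational multiples of $w_b$. A related distinction between nets and grids is used for the 0/1 problem in [6].

Assume $c\ge2Z$, and define the set of *efficient* items

$$E=\{i:\ w_i-p_i\le M^{-10}\}.$$

For $i\in E$, let $a_i/m_i$ be the last continued-fraction convergent of $w_i/w_b$ with denominator at most $M$. It is found in $O(\ell)$ operations. The standard estimate for convergents shows that $d_i=m_iw_i-a_iw_b$ satisfies

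$$|d_i|<w_b/M\le\delta. \tag{6}$$

Since $\delta\le w_i\le1+M^{-10}$ and $w_b\ge\delta$, it follows that $1\le a_i\le M^2$. For the best item, $a_b=m_b=1$ and $d_b=0$.

**Lemma 4** *Let $c\ge2Z$. Given $i\in E$ with $|d_i|\ge M^{-8}$, a feasible solution of profit at least $c-2\delta$ can be found in $O(1)$ operations.*

**Proof:** Let $r=c-w_b\lfloor c/w_b\rfloor$. Put $t=\lfloor r/d_i\rfloor$ if $d_i>0$, and $t=\lceil(w_b-r)/|d_i|\rceil$ if $d_i<0$. Then $0\le t\le M^8$, and $r-td_i$ is congruent modulo $w_b$ to a number in $[0,|d_i|)$.

Take $tm_i$ copies of item $i$. They weigh at most $2M^9\le c$. Fill the rest of the knapsack with item $b$. The unused capacity is less than $|d_i|<\delta$, and the total weight exceeds the total profit by at most $tm_iM^{-10}\le\delta$. ∎

For the rest of this subsection, assume that $|d_i|<M^{-8}$ for all $i\in E$. Define the *size* of an efficient item by $\sigma_i=a_iw_b/m_i$. Then

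$$|p_i-\sigma_i|\le2M^{-8},\qquad \delta/2\le\sigma_i\le2. \tag{7}$$

Put $S=c-Z\ge Z$. For each of the $7M+1$ multiples $\theta$ of $\delta$ in $[-5,2]$, consider the linear program

$$\mathrm{LP}(\theta):\qquad\min\{w\xi:\ \sigma\xi=S,\ \ p\xi\ge S+\theta,\ \ \xi\in\mathbb R_+^E\}.$$

**Lemma 5** *In $O((n+M)\ell)$ operations one can find, for every feasible $\mathrm{LP}(\theta)$, an optimal solution with at most two positive coordinates.*

**Proof:** In the variables $\sigma_i\xi_i/S$, the program asks for the lowest point of abscissa at least $1+\theta/S$ in the convex hull of the points $(p_i/\sigma_i,w_i/\sigma_i)$.

If this threshold exceeds every abscissa, the program is infeasible. If it equals the largest abscissa, take the lowest rightmost point. Fix also a lowest point of the whole set; it answers every threshold that does not exceed its abscissa. By convexity, each remaining threshold is answered by the point of the lower hull at that abscissa, which is a combination of at most two of the points.

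The edge of the lower hull met by a given vertical line can be found in time linear in the number of points [11]. Find it for the median remaining threshold, and answer all thresholds covered by that edge. Recurse on the smaller thresholds with the points at or to the left of its left end, and symmetrically on the right. The two sets of points are disjoint, and the recursion has depth $O(\ell)$. ∎

For each feasible program, let $\xi$ be the solution found and put $\bar\xi_i=\max\{0,\lfloor\xi_i\rfloor-M^8\}$. Since $w\xi\ge p\xi\ge S-5$,

$$w\bar\xi\ge S-5-4(M^8+1)>c-2Z.$$

Remove copies from $\bar\xi$, first of one item and then of the other, until the weight first becomes at most $c-2Z$. The result is computed with $O(1)$ divisions. It is an integer vector $0\le x^\theta\le\bar\xi$ with

$$c_\theta:=c-wx^\theta\in[2Z,2Z+2]. \tag{8}$$

**Lemma 6** *Let $c\ge2Z$, and let $|d_i|<M^{-8}$ for all $i\in E$. Then some feasible $\mathrm{LP}(\theta)$ satisfies*

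$$px^\theta+g(c_\theta)\ge g(c)-6\delta.$$

**Proof:** We construct a feasible solution that contains some $x^\theta$ and has profit at least $g(c)-6\delta$.

*(a) A large part whose weight is close to its size.* By Lemma 2, take a feasible $x$ with fewer than $s$ positive coordinates and $px\ge g(c)-\delta$. Put $y_i=m_i\lfloor x_i/m_i\rfloor$ for $i\in E$, and $y_i=0$ otherwise. Thus $y$ is a sum of bundles $m_ie_i$, each of weight $a_iw_b+d_i$.

Let $D=(w-\sigma)y$ be the sum of the $d_i$ over these bundles. Choose $D_0$ in the closed interval between $0$ and $D$ with $D_0\equiv D\pmod{w_b}$ and $|D_0|<w_b$. List the bundles in any order. The partial sums of the $d_i$ go from $0$ to $D$ in steps of absolute value less than $M^{-8}$. So one of them, $D'$, lies in $(D_0-M^{-8},D_0]$.

The bundles after that point have total weight $Jw_b+(D_0-D')$ for an integer $J$. This weight is nonnegative and $0\le D_0-D'<w_b$, so $J\ge0$. Replace these bundles by $J$ copies of $b$, in both $x$ and $y$. The weight does not increase. The profit falls by less than $M^{-8}$, because the profit removed is at most the weight removed.

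We now have $y\le x$, every $y_i$ with $i\in E$ is a multiple of $m_i$, and $y$ has at most $s\le M$ positive coordinates. Moreover,

$$px\ge g(c)-2\delta>c-2,\qquad |(w-\sigma)y|=|D'|<2.$$

In particular $0\le(w-p)y\le(w-p)x<2$. So $x$ contains at most $2M^{10}$ copies of items outside $E$, and $x-y$ contains at most $M^2$ copies of items in $E$. It follows that

$$-4<(p-\sigma)y<2,\qquad \sigma y>py-2>c-4-2M^{10}-M^2>S. \tag{9}$$

*(b) Comparison with a linear program.* Put $\lambda=S/(\sigma y)<1$ and $\phi=\lambda(p-\sigma)y$. Choose the multiple $\theta$ of $\delta$ with $\delta\le\phi-\theta<2\delta$. By (9), $\theta\in[-5,2]$. The vector $\lambda y$ is feasible for $\mathrm{LP}(\theta)$.

Let $\xi$ be the optimal solution used to define $x^\theta$, and let $\{u,v\}$ be its support, with $u=v$ allowed. Put $Q=a_ua_v\le M^4$, and define the integer vector $y'\le y$ by

$$y_i'=Qm_i\left\lfloor\frac{\lambda y_i}{Qm_i}\right\rfloor\qquad(i\in E).$$

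Its size $\sigma y'$ is an integer multiple of $Qw_b$, and $\|\lambda y-y'\|_1\le M^6$. By (7), the number $\kappa=\sigma y'/S$ satisfies

$$0\le1-\kappa\le2M^6/S\le2M^{-5}. \tag{10}$$

We have

$$py'-\kappa(S+\theta)=(\phi-\theta)+(p-\sigma)(y'-\lambda y)+(1-\kappa)\theta.$$

The last two terms have total absolute value at most $2M^{-2}+10M^{-5}\le\delta$. Hence

$$0\le py'-\kappa(S+\theta)\le3\delta.$$

The left inequality shows that $y'/\kappa$ is feasible for $\mathrm{LP}(\theta)$. The optimality of $\xi$ and the right inequality then give

$$w(\kappa\xi)\le wy',\qquad p(\kappa\xi)\ge py'-3\delta. \tag{11}$$

*(c) Rounding without increasing the weight.* The blocks $G_u=a_vm_ue_u$ and $G_v=a_um_ve_v$ both have size $Qw_b$, and each contains at most $M^3$ copies. By (7), their profits differ by at most $4M^{-5}\le\delta$.

Write $\kappa\xi=\mu_uG_u+\mu_vG_v$ with nonnegative coefficients, using a single term if $u=v$. The sum of the coefficients is the integer $\sigma y'/(Qw_b)$. If they are fractional, round up the coefficient of the lighter block and round down the other. This preserves their sum and does not increase the weight. By (11), the resulting integer vector $y''$ satisfies

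$$wy''\le wy',\qquad py''\ge py'-4\delta,\qquad y_i''\ge\kappa\xi_i-M^3.$$

Since $\xi_i\le S/\sigma_i\le2MS$, inequality (10) gives $(1-\kappa)\xi_i\le4M^7$. Thus $y_i''\ge\xi_i-M^8$, and so $y''\ge\bar\xi\ge x^\theta$.

The vector $x-y'+y''$ is feasible, contains $x^\theta$, and has profit at least $g(c)-6\delta$. Removing $x^\theta$ leaves a solution for the capacity $c_\theta$. ∎

### 4.4 Outline of the algorithm

For a normal instance, the components are combined as follows.

**step 1** If $c<2Z$, apply Lemma 3 with $C=c$ and return its solution.

**step 2** Otherwise compute $E$ and the numbers $a_i,m_i,d_i$. If some $|d_i|\ge M^{-8}$, return the solution of Lemma 4.

**step 3** Otherwise solve the programs $\mathrm{LP}(\theta)$ by Lemma 5 and form the vectors $x^\theta$.

**step 4** Build the table of Lemma 3 once, with $C=2Z$. Choose $\theta$ to maximize $px^\theta+z(c_\theta)$. Return $x^\theta$ together with the solution recovered for $c_\theta$.

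**Proof of Theorem 2:** Every returned solution is feasible. Step 1 loses at most $2\delta$ by Lemma 3, and step 2 loses at most $2\delta$ by Lemma 4 and (3). In step 4, all the capacities $c_\theta$ lie in the range of the table by (8). Lemmas 3 and 6 bound the loss by $2\delta+6\delta$.

Steps 2 and 3 take $O((n+M)\ell)$ operations. The algorithm builds at most one table, queries it $O(M)$ times, and recovers one solution. This gives the stated cost. ∎

## 5 Performance guarantees and their limits

### 5.1 Comparison with relative approximation

**Corollary 1** *Assume that $w_i\le c$ for all $i$, and put $K=\max\{1,kp_b/\Delta\}$. For $0<\eta<1$, a feasible solution of profit at least $(1-\eta)f$ can be computed in*

$$\tilde O\Big(n+T\big(\lceil 1/(\eta K)\rceil\big)\Big)$$

*operations, where the hidden logarithms depend only on $1/(\eta K)$.*

**Proof:** We have $f\ge p_{\max}\ge\Delta$ and $f\ge kp_b$, so $f\ge K\Delta$. Apply Theorem 1 with $\varepsilon=\min\{1/2,\eta K\}$. ∎

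With direct convolution and up to logarithmic factors, this replaces the term $\eta^{-2}$ of [9] by $(\eta K)^{-2}$. The parameter $K$ grows linearly with the capacity. With the randomized convolution of Section 2, the exponent becomes $1.999$ in expectation.

At the other extreme, $\varepsilon=1/(2\lceil\Delta\rceil)$ solves UKP exactly in $\tilde O(n+T(\lceil\Delta\rceil))$ operations. Since $\Delta\le p_{\max}$, Theorem 1 also contains the known exact bound $\tilde O(n+p_{\max}^2)$.

### 5.2 Can the error be measured by the best item?

The error of $U_b^*$ is less than $qw_b\le p_b$. It is natural to ask whether $\Delta$ can be replaced in Theorem 1 by $qw_b$ or by $p_b$. Unless P = NP, it cannot, even for constant accuracy on SAW-UKP.

**Theorem 3** *Fix $0<\rho<1$. Unless P = NP, no polynomial-time algorithm computes a number $U$ with*

$$f\le U\le f+\rho\,p_b$$

*on all SAW-UKP instances.*

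**Proof:** Given distinct integers $\alpha_2,\dots,\alpha_n\in[2,H]$, it is NP-complete to decide whether the integer $H$ is a nonnegative integer combination of them [13]. Choose an integer $B>2H$ with $\rho(B+1)\le B-2H$. Since $\rho$ is fixed, we can take $B=O(H)$. Put

$$w_1=B,\quad p_1=B+1,\qquad w_j=\alpha_j(B-1),\quad p_j=\alpha_jB-1\quad(j\ge2),\qquad c=H(B-1).$$

Item 1 is both the lightest item and the best one. For $j\ge2$ we have $\lfloor w_j/w_1\rfloor=\alpha_j-1$, and

$$p_j-(\alpha_j-1)p_1=w_j-(\alpha_j-1)w_1=B-\alpha_j>0.$$

Hence $q_1^*=1$, and the instance belongs to SAW-UKP.

If $H$ is representable, the knapsack can be filled exactly. Since $p_j\ge w_j$, we get $U\ge f\ge c$.

Suppose that $H$ is not representable, and put $\alpha_1=1$. Then $wx=(B-1)\alpha x+x_1$. A feasible $x$ has $\alpha x\le H$, and equality would force $x_1=0$ and give a representation of $H$. Thus $\alpha x\le H-1$. Since $p_j\le\alpha_j(B+1)$ for all $j$,

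$$f\le(H-1)(B+1)=c-(B-2H+1).$$

It follows that $U\le c-1$. Comparing $U$ with $c$ therefore decides the NP-complete problem. ∎

## 6 Conclusion

The worst-case error $\Delta$ of the bounds in [15] can be reduced to $\varepsilon\Delta$ on every UKP instance. The number of arithmetic operations is independent of the capacity, and it remains linear in $n$ for fixed $\varepsilon$. Two facts make this possible. A nearly optimal solution can be assembled from few runs of identical items, each rounded only once. A large capacity can be reduced by fixing copies of at most two items.

Theorem 3 shows that, unless P = NP, the corresponding guarantee in terms of the best item alone is impossible. The results here are worst-case guarantees; we have not tested the new bound inside an exact solver.

## References

[1] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

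[2] K. Axiotis and C. Tzamos. Capacitated dynamic programming: faster knapsack and graph algorithms. In *ICALP*, 2019.

[3] D. Bremner, T. M. Chan, E. D. Demaine, J. Erickson, F. Hurtado, J. Iacono, S. Langerman, M. Pătraşcu, and P. Taslakian. Necklaces, convolutions, and X+Y. *Algorithmica*, 69:294–314, 2014.

[4] K. Bringmann and A. Cassis. Faster knapsack algorithms via bounded monotone min-plus-convolution. In *ICALP*, 2022. arXiv:2205.08493.

[5] H. Brinkop, H. Chen, L. Chen, K. Jansen, and G. Zhang. Approximation algorithms for integer programming with resource augmentation. arXiv:2512.24302.

[6] L. Chen, J. Lian, Y. Mao, and G. Zhang. From convolution to knapsack approximation. arXiv:2611.22809, 2026.

[7] F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters*, 34:564–568, 2006.

[8] P. C. Gilmore and R. E. Gomory. The theory and computation of knapsack functions. *Operations Research*, 14:1045–1074, 1966.

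[9] K. Jansen and S. E. J. Kraft. A faster FPTAS for the unbounded knapsack problem. *European Journal of Combinatorics*, 68:148–174, 2018. arXiv:1504.04650.

[10] K. Jansen and L. Rohwedder. On integer programming and convolution. In *ITCS*, 2019.

[11] D. G. Kirkpatrick and R. Seidel. The ultimate planar convex hull algorithm? *SIAM Journal on Computing*, 15:287–299, 1986.

[12] S. Kuhlmann, T. Oertel, and R. Weismantel. Sparse approximation in lattices and semigroups. arXiv:2410.23990, 2024.

[13] G. S. Lueker. Two NP-complete problems in nonnegative integer programming. Report 178, Computer Science Laboratory, Princeton University, 1975.

[14] S. Martello and P. Toth. *Knapsack Problems: Algorithms and Computer Implementations*. Wiley, 1990.

[15] V. Poirriez, N. Yanev, and R. Andonov. A hybrid algorithm for the unbounded knapsack problem. *Discrete Optimization*, 6:110–124, 2009.
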